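\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathrm E}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\G}{\boldsymbol G}
\newcommand{\SIG}{\boldsymbol\sigma^*}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\dks}{d_{\mathrm{KS}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{Algorithmic thresholds from the cavity method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a dichotomy for polynomial-time inference on sparse random factor graphs below the
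Kesten--Stigum bound. Either an efficient algorithm finds, with inverse polynomial probability, an
assignment that has constant overlap with the ground truth, or every efficient test and estimator can be
replaced by its projection onto polynomials of degree $O(\log n)$, up to an error below any prescribed
power of $1/n$. The proof is a polynomial-time reduction that uses no additional constraints.
It follows that the polynomial-time phase boundaries for detection and for weak recovery coincide in the
symmetric stochastic block model with any number of communities. It also follows that the hardness
conjecture of Decelle et al.\ is equivalent to the optimality of cycle counting among all efficient tests,
which answers a question of Mossel, Sly and Sohn. For LDGM codes and for Goldreich's function with linear
stretch we reduce approximate inversion to distinguishing with no loss in the number of equations.
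\end{abstract}
\maketitle

\section{Introduction}

The cavity method attaches two thresholds to an inference problem on a sparse random graph. At the first
one the hidden assignment becomes statistically visible. At the second one it is expected to come within
reach of efficient algorithms~\cite{Decelle}. Coja-Oghlan, Krzakala, Perkins and
Zdeborov\'a~\cite{CKPZ} located the first threshold for a large class of models. Their work and its
successors~\cite{Charting,MSS} also show that this threshold does not depend on the question asked:
estimating the hidden assignment and noticing that there is one become possible together.

Locating the second threshold would require lower bounds for polynomial time. But there is a more basic
question: is there a single such threshold at all? The physics prediction says that efficient algorithms
cannot reach a constant overlap with the hidden assignment. The low-degree method, the theory of
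refutation and the applications in cryptography rely on an apparently much stronger statement, namely that
efficient tests cannot tell the planted graph from a purely random one. The known reductions from
recovery to testing increase the number of constraints by a power of $n$, and so they say nothing about
thresholds.

We show that the weak statement implies the strong one, with the same number of constraints and all the
way up to the predicted threshold. In fact it determines the behavior of every efficient test and estimator
to any polynomial precision. The idea is to apply the cavity recursion to an arbitrary algorithm rather
than to the Gibbs measure. The general theorems are stated in Section~\ref{Sec_general}. We first
describe what they give for three models from~\cite{CKPZ}. All algorithms may be randomized, and
`w.h.p.' means with probability tending to one as $n\to\infty$.

\subsection{The stochastic block model}
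Fix $q\geq2$, $d>0$ and a non-zero $\lambda\in[-1/(q-1),1]$. Choose $\SIG:[n]\to[q]$ uniformly. Obtain
$\G^*$ by joining any two vertices $u,v$ independently with probability
\[\frac dn\bigl(1+\lambda(q\one\{\SIG(u)=\SIG(v)\}-1)\bigr),\]
and let $\G$ be the Erd\H os--R\'enyi graph with edge probability $d/n$. The quality of an estimate $\tau$
is its \emph{agreement}
\[A(\SIG,\tau)=\frac q{q-1}\Bigl(\max_{\pi\in S_q}\frac1n\bigl|\{v:\SIG(v)=\pi(\tau(v))\}\bigr|
-\frac1q\Bigr)\in[0,1].\]
Consider three recovery tasks and two detection tasks.
\begin{description}
\item[REC1] For some $\eta>0$, achieve agreement at least $\eta$ w.h.p.
\item[REC2] For some $\eta,C>0$ and all large $n$, achieve agreement at least $\eta$ with probability at
least $n^{-C}$.
\item[REC3] Achieve $\sqrt n\,\E[A(\SIG,\tau)^2]\to\infty$.
\item[DET1] Accept $\G^*$ w.h.p.\ and reject $\G$ w.h.p.
\item[DET2] For some $C>0$ and all large $n$, accept $\G^*$ with probability at least $n^{-C}$ and $\G$
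with probability at most $n^{-3C}$.
\end{description}
Task {\bf REC1} is usually called weak recovery. Task {\bf REC2} is not trivial, because a blind guess
reaches agreement $\eta$ only with probability $e^{-\Omega(n)}$.

\begin{theorem}\label{Thm_SBM}
If one of the five tasks can be performed in polynomial time at $(d,\lambda)$, then all five can be
performed in polynomial time at every $(d',\lambda')$ with $d'>d$ and $\lambda'/\lambda>1$.
\end{theorem}

Thus the five tasks have the same phase boundary in the $(d,\lambda)$-plane, wherever it lies. According to
Decelle, Krzakala, Moore and Zdeborov\'a~\cite{Decelle} it is the Kesten--Stigum curve $d\lambda^2=1$,
above which {\bf REC1} is known to be easy~\cite{AbbeSandon}. Call $(d,\lambda)$ \emph{subcritical} if
$d\lambda^2<1$ and $-1/(q-1)<\lambda<1$. By the \emph{cavity conjecture} we mean that at subcritical
parameters no polynomial-time algorithm satisfies $\limsup_n\Pr[A(\SIG,\tau)\geq\eta]=1$ for any
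$\eta>0$.

Even at subcritical parameters short cycles carry some information. Let $m_j=d^j/(2j)$ and
$\delta_j=(q-1)\lambda^j$, let $X_j$ be independent Poisson variables with means $m_j$, and put
\[\Lambda=\prod_{j\geq3}(1+\delta_j)^{X_j}e^{-m_j\delta_j},\qquad
\beta(a)=\sup\{\E[\Lambda\varphi]:0\leq\varphi\leq1,\ \E[\varphi]\leq a\}.\]
Then $\beta(a)$ is the limiting power of cycle counting at level $a$. Mossel, Sly and Sohn~\cite{MSS}
proved that this is optimal below the information-theoretic threshold. They asked whether, under a suitable
complexity assumption, it remains optimal among efficient tests up to the Kesten--Stigum curve. The
cavity conjecture is exactly the assumption that is needed.

\begin{theorem}\label{Thm_cycles}
For every $q\geq2$ the cavity conjecture is equivalent to the following statement. At all subcritical
parameters and for all $a\in(0,1)$, every polynomial-time test $f$ with $\limsup\Pr[f(\G)=1]\leq a$
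satisfies $\limsup\Pr[f(\G^*)=1]\leq\beta(a)$.
\end{theorem}

\subsection{Random graph coloring}
For $\lambda=-1/(q-1)$ the block model is the planted coloring model, and the Kesten--Stigum bound is
$d=(q-1)^2$. The graph $\G$ ceases to be $q$-colorable much earlier, at about $d=2q\ln q$. A way of
certifying that $\G$ is far from colorable would also find planted colorings.

\begin{corollary}\label{Cor_col}
Let $q\geq3$ and $d,\varepsilon>0$. Suppose that a polynomial-time algorithm accepts $\G$ w.h.p., but never
accepts a graph that has a $q$-coloring with at most $\varepsilon n$ monochromatic edges. Then for every
$d'>d$, weak recovery of a planted $q$-coloring at average degree $d'$ is possible in polynomial time.
\end{corollary}

\subsection{LDGM codes and Goldreich's function}
Let $P:\{\pm1\}^k\to\{\pm1\}$ be a predicate whose Fourier coefficients of order at most two vanish, and
let $0\leq\xi<1/2$. Choose $\SIG\in\{\pm1\}^n$ uniformly. Each ordered $k$-tuple of distinct variables is
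sampled a Poisson number of times with mean $d/(kn^{k-1})$, which makes about $dn/k$ equations. For each
of them we observe the tuple and the value of $P$ on it, flipped with probability $\xi$. In the null model
the observed values are fair coins. The parity predicate gives LDGM codes, also known as noisy $k$-XOR or
sparse LPN~\cite{Alekhnovich}. The case $\xi=0$ is Goldreich's function~\cite{Goldreich}.

\begin{theorem}\label{Thm_LDGM}
For all $d>0$ there is $C=C(P,\xi,d)$ with the following property. Suppose that a polynomial-time test
distinguishes the planted model from the null model with advantage at least $C/\sqrt n$ for all large $n$.
\begin{enumerate}
\item Task {\bf REC2} can be performed in polynomial time with the same $P$, $\xi$ and $d$.
\item Given $O(n\log n)$ further equations, $\SIG$ can be found exactly in polynomial time with
probability $n^{-O(1)}$.
\item Task {\bf REC1} can be performed in polynomial time for all $d'>d$ and $0\leq\xi'<\xi$.
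\end{enumerate}
\end{theorem}

\section{The cavity method, efficient inference and the algorithmic threshold}\label{Sec_general}

\subsection{The teacher-student scheme}
We use a Poisson version of the teacher-student scheme of~\cite{CKPZ}. Let $\Omega$ be a set of $q\geq2$
\emph{spins} and let $k\geq2$. Let $\Psi$ be a finite set of \emph{weight functions}
$\psi:\Omega^k\to[0,\infty)$, with a prior $p$ of full support. The \emph{variables} are $V=[n]$. A
\emph{constraint} $e=(\psi,v_1,\ldots,v_k)$ consists of a weight function and $k$ distinct variables, which
occupy its $k$ \emph{slots}. Let $\cE$ be the set of all constraints, and put
\[\psi_e(\sigma)=\psi(\sigma(v_1),\ldots,\sigma(v_k)),\qquad\nu(e)=\frac{d\,p(\psi)}{kn^{k-1}}.\]
A \emph{factor graph} is a finite multiset of constraints.

\begin{definition}
Choose the ground truth $\SIG\in\Omega^V$ uniformly. For $t\in[0,1]$ let $\G_t$ be the factor graph in
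which, given $\SIG$, the multiplicities of the constraints $e$ are independent Poisson variables with means
$\nu(e)(1-t+t\psi_e(\SIG))$. The null model is $\G=\G_0$ and the planted model is $\G^*=\G_1$.
\end{definition}

An algorithm can turn $\G^*$ into $\G_t$. It keeps each constraint with probability $t$ and adds a null
graph with parameter $(1-t)d$. With $\tau$ uniform on $\Omega^k$, we consider the following conditions.
\begin{description}
\item[UNI] $\E[\psi(\tau)\mid\tau_i]=1$ for all $\psi\in\Psi$ and $i\in[k]$.
\item[SOFT] All $\psi\in\Psi$ are strictly positive.
\item[PAIR] $\E[\psi(\tau)\mid\tau_i,\tau_{i'}]=1$ for all $\psi\in\Psi$ and $i,i'\in[k]$.
\item[NDG] For every non-constant $g:\Omega\to[0,1]$ there are $\psi\in\Psi$ and $M\subset[k]$ with
$\E[(\psi(\tau)-1)\prod_{i\in M}g(\tau_i)]\neq0$.
\end{description}
Up to normalization, {\bf UNI} says that counting the constraints of each kind at a variable reveals
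nothing about its spin. Without it, weak recovery is trivial for all $d>0$. We will need only one of
{\bf SOFT} and {\bf PAIR}. The non-degeneracy condition {\bf NDG} serves only to check candidate solutions.

For $i\neq i'$ define an operator on $\mathbb R^\Omega$ by
$(\Phi_{\psi,i,i'}g)(\omega)=\E[(\psi(\tau)-1)g(\tau_i)\mid\tau_{i'}=\omega]$. For
$\Omega\times\Omega$ matrices $X$ let
\[\cM(X)=\frac1k\sum_{i\neq i'}\sum_{\psi\in\Psi}p(\psi)\,\Phi_{\psi,i,i'}^{\top}X\,\Phi_{\psi,i,i'}.\]
The \emph{Kesten--Stigum bound} $\dks$ is the reciprocal of the spectral radius of $\cM$
(cf.~\cite{Charting}). It equals $\lambda^{-2}$ for the block model, and it is infinite under {\bf PAIR}.

\subsection{The dichotomy}
For a bounded function $f$ of a factor graph, let $f^{\leq D}$ be its orthogonal projection in $L^2(\G)$
onto the polynomials of degree at most $D$ in the multiplicities. Let $f^{=j}=f^{\leq j}-f^{\leq j-1}$. A
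randomized algorithm is identified with its expected output. The following is our main result.

\begin{theorem}\label{Thm_main}
Assume {\bf UNI} and one of {\bf SOFT}, {\bf PAIR}. Let $d<\dks$ and $R\geq1$. There is $D=D(n)=O(\log n)$
with the following property. For every polynomial-time algorithm $f$ with output in $[-1,1]$ there are a
polynomial-time algorithm $\mathcal A$ and constants $\eta,C'>0$ such that for each large $n$ at least one
of the following holds.
\begin{enumerate}
\item[(i)] $\Pr[A(\SIG,\mathcal A(\G^*))\geq\eta]\geq n^{-C'}$.
\item[(ii)] Every $h:\Omega^V\to[-1,1]$ that depends on at most $R$ spins satisfies
\[\bigl|\E[h(\SIG)f(\G^*)]-\E[h(\SIG)f^{\leq D}(\G^*)]\bigr|\leq n^{-R}.\]
\end{enumerate}
\end{theorem}

The projection is taken under the null model. So in case (ii) the behavior of $f$ on purely random graphs
determines its behavior on planted graphs, even where the two models are asymptotically singular. The choice
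$h=1$ covers tests, and other choices cover estimators. The low-degree terms are controlled by the next
proposition, which is of a familiar kind~\cite{BBKMW,HS}.

\begin{proposition}\label{Prop_low}
Assume {\bf UNI}, $d<\dks$ and $R\geq1$. There are $C>0$ and $\kappa_0<1$ such that for large $n$, all
$j\leq\ln^2n$, all bounded $f$ and all $h$ as above,
\[\bigl|\E[h(\SIG)f^{=j}(\G^*)]\bigr|\leq C\kappa_0^j\,\E[f(\G)^2]^{1/2}.\]
The bound improves by a factor $n^{-1/2}$ if $\E[h(\SIG)]=0$, and also if {\bf PAIR} holds and $j\geq1$.
\end{proposition}

Hence, with a constant $C$ that does not depend on $f$, alternative (ii) implies
\begin{align}
\Pr[f(\G^*)=1]&\leq C\,\Pr[f(\G)=1]^{1/2}+n^{-R}&&\text{if $f$ has output in $\{0,1\}$},\label{eq_a}\\
|\E[h(\SIG)f(\G^*)]|&\leq Cn^{-1/2}&&\text{if }\E[h(\SIG)]=0,\label{eq_b}\\
|\E[f(\G^*)]-\E[f(\G)]|&\leq Cn^{-1/2}&&\text{under {\bf PAIR}}.\label{eq_c}
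\end{align}

\subsection{The algorithmic threshold}
By the model $(d,t)$ we mean $\G_t$ with average degree $d$. For $t<1$ its weight functions $1-t+t\psi$
satisfy {\bf SOFT}, and its Kesten--Stigum bound is $\dks/t^2$.

\begin{theorem}\label{Thm_threshold}
Assume {\bf UNI} and let $0<t<1$. All tasks below are to be performed in polynomial time.
\begin{enumerate}
\item If $dt^2<\dks$ and one of the five tasks is possible at $(d,t)$, then {\bf REC2} is possible at
$(d,t)$.
\item If {\bf NDG} holds and {\bf REC2} is possible at $(d,t)$, then all five tasks are possible at every
$(d',t')$ with $d'>d$ and $t<t'\leq1$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and related work}
Without restrictions on the running time, detection and recovery were related in
\cite{Charting,CKPZ,MSS}. Those arguments use the posterior distribution and do not give efficient
reductions. The efficient passage from recovery to detection, by validation on held-out edges, is due to
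Ding, Hua, Slot and Steurer~\cite{DHSS}; see also Li~\cite{Li}. We use their idea in part (2) of
Theorem~\ref{Thm_threshold}. They deduce hardness of recovery from a strong low-degree conjecture in the
style of Moitra and Wein~\cite{MW}, which resembles \eqref{eq_a}. Theorem~\ref{Thm_main} goes in the
opposite direction. Unconditional lower bounds against low-degree polynomials in the block model appear in
\cite{BBKMW,HS,SohnWein}. For planted clique, Hirahara and Shimizu~\cite{HiraharaShimizu} and Nagda and
Raghavendra~\cite{NR} amplified weak hardness to near-optimal and optimal bounds on the advantage of tests.
The latter result is the closest in spirit to ours. It rests on a self-reduction that changes the clique
size by a power of $n$, and there is no such room at a constant threshold.

For random local functions with $m$ outputs, a distinguisher with advantage $\varepsilon$ is known to give
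an inverter for $O(m^3/\varepsilon^2)$ outputs if the predicate is sensitive
(Applebaum~\cite{Applebaum}), and for $\tilde O(mn^2/\varepsilon^2)$ outputs in general (Tan and
Vasudevan~\cite{TV}). The reduction of Bogdanov, Rosen and Tan~\cite{BRT} loses a factor of order at least
$n$ and changes the arity. That of Bogdanov, Sabin and Vasudevan~\cite{BSV} loses a factor
$(m/\varepsilon)^{2/k}$ and has superpolynomially small success probability. Sample-preserving reductions
are known for other kinds of noisy linear equations, see~\cite{BTV}. Amplification of the success
probability for sparse LPN is studied in~\cite{AGL}.

Two further ideas from the literature enter the proof. Lemma~\ref{Lemma_pin} is a version of Levin's proof
of Yao's XOR lemma~\cite{GNW} in which the advice is guessed. List decoding of XOR codes was applied to
search-to-decision reductions in~\cite{BSV}, with XORs of fixed length. What is new here is the expansion
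that produces products of logarithmic length from one sparse graph. The way in which $\dks$ appears is
modeled on the theorem of Janson and Mossel on robust reconstruction on trees~\cite{JM}.

Our results have limits. They are reductions and do not prove any task hard. The degree $d$ is constant,
whereas the cryptographic reductions above allow polynomial stretch, and those of
\cite{Applebaum,TV} succeed with probability $\Omega(\varepsilon)$. The exponent of the running time is
large and $\eta$ is small. Hard constraints that violate {\bf PAIR}, such as proper coloring, are covered
only as the endpoint $t'=1$ of Theorem~\ref{Thm_threshold}.

\subsection{Preliminaries and notation}
The letter $C$ denotes constants that depend only on the model, $d$ and $R$ and may change from line to
line; $C_\varepsilon$ may also depend on $\varepsilon$. We take $n$ large. Algorithms know the parameters of
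the model, and we ignore exponentially small rounding errors. We will use that
\begin{equation}\label{eq_binom}
\sum_{i\leq s}\binom ji\leq(1+\varepsilon)^j\varepsilon^{-s}\qquad(0<\varepsilon\leq1).
\end{equation}

Fix an orthonormal basis $\chi_0=1,\chi_1,\ldots,\chi_{q-1}$ of $L^2(\Omega)$. For
$\alpha\in\{0,\ldots,q-1\}^V$ let $\chi_\alpha(\sigma)=\prod_v\chi_{\alpha(v)}(\sigma(v))$, and let
$|\alpha|$ be the size of the support of $\alpha$. A function is \emph{centered at} a coordinate if its
average over that coordinate vanishes identically. Write $\psi=\sum_{M\subset[k]}\psi^M$, where $\psi^M$
depends only on the slots in $M$ and is centered at each of them. Then {\bf UNI} says that
$\psi=1+\sum_{|M|\geq2}\psi^M$. Under {\bf PAIR} the terms with $|M|=2$ vanish too.

Let $D_ef(G)=f(G+e)-f(G)$. For $F=(e_1,\ldots,e_j)\in\cE^j$ let $D_F=D_{e_1}\cdots D_{e_j}$, and for
$\mu:\cE\to\mathbb R$ let $\mu(F)=\prod_i\mu(e_i)$. Write $\E_\mu$ for the expectation under independent
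Poisson multiplicities with means $\mu$. If $f$ is bounded or a polynomial, then $\E_\mu f$ is an entire
function of $\mu$ with partial derivatives $\E_\mu D_ef$. Hence
\begin{equation}\label{eq_Taylor}
\E_{\mu'}f=\sum_{r\geq0}\frac1{r!}\sum_{F\in\cE^r}(\mu'-\mu)(F)\,\E_\mu D_Ff.
\end{equation}
The expansion in Charlier polynomials (see~\cite{LP}) gives
\begin{equation}\label{eq_Parseval}
\E_\mu[f^2]=\sum_{j\geq0}\frac1{j!}\sum_{F\in\cE^j}\mu(F)(\E_\mu D_Ff)^2.
\end{equation}
It also shows that $\E_\nu D_Ff^{=j}$ equals $\E_\nu D_Ff$ if $F$ has length $j$, and is zero otherwise. By
\eqref{eq_Taylor}, therefore,
\begin{equation}\label{eq_coeff}
\E[h(\SIG)f(\G_t)]=\sum_{j\geq0}t^j\,\E[h(\SIG)f^{=j}(\G^*)].
\end{equation}

Finally, given $\sigma$ and $U\subset V$, let
$\bias(U)=\max_\omega\bigl||U\cap\sigma^{-1}(\omega)|-|U|/q\bigr|/n$.

\begin{fact}\label{Fact_bias}
Every $\tau$ has a color class $U$ with $\bias(U)\geq A(\sigma,\tau)/(2q)$. Conversely, suppose that all
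classes of $\sigma$ have size within $\delta n$ of $n/q$. If $\tau$ takes one value on $U$ and another one
on $V\setminus U$, then $A(\sigma,\tau)\geq\bias(U)-\delta$.
\end{fact}
\begin{proof}
For the first claim, average over the $q$ classes of $\tau$. For the second, match $U$ with its most
frequent spin and $V\setminus U$ with the spin that is least frequent in $U$.
\end{proof}

\section{The cavity expansion}\label{Sec_proof}

Throughout this section we assume {\bf UNI}.

\subsection{Overview}
For a function $f$ with $|f|\leq1$ and $F\in\cE^j$ let
\[K_t(F,\sigma)=\E[D_Ff(\G_t)\mid\SIG=\sigma],\qquad\text{so that}\quad|K_t(F,\sigma)|\leq2^j.\]
This is the mean response of $f$ to the insertion of the constraints $F$. An algorithm can insert any
constraints it likes. So if $f$ is efficient and $j=O(\log n)$, then $D_Ff$ is efficient too. We abbreviate
$\E[h(\SIG)K_t(F,\SIG)]$ to $\E[hK_t(F)]$.

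\subsubsection{Two identities}
Differentiation in $t$ gives the \emph{interpolation identity}
\begin{equation}\label{eq_int}
\E[hK_t(F)]=\E[hK_0(F)]+\int_0^t\sum_{e\in\cE}\nu(e)\,\E[h\,(\psi_e-1)K_{t'}(Fe)]\,\mathrm dt'.
\end{equation}
By itself this is the usual hybrid argument. It turns a test into a predictor for a few spins whose
advantage is only of order $1/n$.

The second identity expresses that $f$ learns about the spin of a variable $u$ only through the
constraints at $u$. Let $\sigma$ be uniform, and obtain $\sigma'$ by resampling $\sigma(u)$. Write
$\E[hK_t(F)]=\E[h(\sigma')K_t(F,\sigma')]$, and use \eqref{eq_Taylor} to expand $K_t(F,\sigma')$ around the
intensity that belongs to $\sigma$. If $h$ is centered at $u$, the term $r=0$ vanishes. We obtain the
\emph{cavity identity}
\begin{equation}\label{eq_cav}
\E[hK_t(F)]=\sum_{r\geq1}\frac{t^r}{r!}\sum_{e_1,\ldots,e_r\ni u}
\E\Bigl[h(\sigma')\prod_{i=1}^r\nu(e_i)\bigl(\psi_{e_i}(\sigma')-\psi_{e_i}(\sigma)\bigr)\,
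K_t(Fe_1\cdots e_r,\sigma)\Bigr].
\end{equation}
Since $\sum_{e\ni u}\nu(e)\leq d$, this step costs only a constant factor. By {\bf UNI} it trades the spin
of $u$ for at least one spin in each new constraint.

\subsubsection{Pinning}
We iterate the two identities until $\ell=\Theta(\log n)$ constraints have been inserted. The terms that
finish earlier add up to the low-degree projection. Among the others, those that branch rarely consist of
long paths, and they are small because $d<\dks$. Those that branch often are correlations between an
efficiently computable function and a product of $s=\Omega(\log n)$ spins. A correlation of size $n^{-O(1)}$
is then a constant per spin. The following lemma converts it into a constant overlap. Like the pinning
lemma of~\cite{CKPZ}, it fixes the spins of a few random variables. Only $O(s)$ of them are needed, so they
can be guessed.

\begin{lemma}\label{Lemma_pin}
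For every $\vartheta\in(0,1)$ there are $c=c(\vartheta,q)\in(0,1)$ and an algorithm as follows. It
receives $g_1,\ldots,g_s:\Omega\to[-1,1]$ and oracle access to $T:V^s\to[-1,1]$, runs in time
$c^{-s}n^{O(1)}$, and outputs $z:V\to[-1,1]$. For every $\sigma\in\Omega^V$ with
\begin{equation}\label{eq_pin}
\Bigl|n^{-s}\sum_{v_1,\ldots,v_s}T(v_1,\ldots,v_s)\prod_{i=1}^sg_i(\sigma(v_i))\Bigr|\geq\vartheta^s,
\end{equation}
we have $\max_i|n^{-1}\sum_vz(v)g_i(\sigma(v))|\geq\vartheta^2/16$ with probability at least $c^s$.
\end{lemma}

The expansion is set up in Section~\ref{Sec_hist} and estimated in Section~\ref{Sec_count}.
Theorems~\ref{Thm_main} and~\ref{Thm_threshold} follow in Sections~\ref{Sec_main} and~\ref{Sec_thr}.
Lemma~\ref{Lemma_pin} is proved in Section~\ref{Sec_pin}.

\subsection{Histories}\label{Sec_hist}
A function $h$ as in Theorem~\ref{Thm_main} is a combination of at most $q^R$ functions $\chi_\alpha$, with
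coefficients in $[-1,1]$. So we may assume that $h=\chi_{\alpha_0}$. The variables in the support $S$ of
$\alpha_0$ are the \emph{roots}. There are at most $R$ of them, and possibly none.

A \emph{history} $H$ is a finite sequence of steps. Each step appends constraints to a sequence $F_H$,
which is initially empty. Each appended constraint $e$ carries a set $M(e)$ of at least two of its slots.
The kind of the next step depends on the open variables, which are defined below.
\begin{description}
\item[CAV] If some variable is open, the next step is a \emph{cavity step}. Its \emph{pivot} $u$ is the
open variable that appeared first. It appends $r\geq1$ constraints $e_1,\ldots,e_r$ that contain $u$, and
each $M(e_i)$ includes the slot of $u$.
\item[INT] If no variable is open, $H$ is \emph{closed}. The next step is an \emph{interpolation step}. It
appends one arbitrary constraint and has no pivot.
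\end{description}
The slots in $M(e)$ other than that of the pivot are \emph{marked}. List first the roots in increasing order
and then all non-pivot slots of $F_H$ in order. A slot is a \emph{collision} if its variable, called the
\emph{target}, occurs earlier in this list. A variable is \emph{open} if it has not been a pivot and occurs
exactly once in the list, namely as a root or in a marked slot. In particular, no variable is a pivot twice.
Let $V_H$ be the set of variables in the list.

To $H$ we attach a function $h_H$ of the spins in $V_H$ and a measure $\omega_H$ on $[0,1]$. Initially
these are $\chi_{\alpha_0}$ and the unit mass at $1$. A cavity step multiplies $\omega_H$ by $t^r$ and
replaces $h_H$ by
\[\sigma\mapsto\E\Bigl[h_H(\sigma')\prod_{i=1}^r
\bigl(\psi_{e_i}^{M(e_i)}(\sigma')-\psi_{e_i}^{M(e_i)}(\sigma)\bigr)\Bigm|\sigma\Bigr].\]
An interpolation step multiplies $h_H$ by $\psi_e^{M(e)}$ and replaces $\omega_H$ by
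$\omega_H([t,1])\,\mathrm dt$. By induction, $h_H$ is centered at every open variable. Indeed, a newly
opened variable occurs in exactly one factor, which is centered at it, and steps that do not involve a
variable preserve centering there. Moreover, $\|h_H\|_\infty\leq C^{j+1}$ if $F_H$ has length $j$.

If $H$ has $N$ interpolation steps and cavity steps of sizes $r_1,r_2,\ldots$, let
\[W(H)=\frac{\nu(F_H)}{N!\prod_ir_i!},\qquad
\val(H)=N!\,W(H)\int\E[h_HK_t(F_H)]\,\omega_H(\mathrm dt).\]
Define $\val_0(H)$ in the same way with $K_0$ in place of $K_t$. Let $\mathfrak m_N$ be the law of the
minimum of $N$ independent uniform points of $[0,1]$, with $\mathfrak m_0$ the unit mass at $1$. Then
$N!\,\omega_H\leq\mathfrak m_N$, and so
\begin{equation}\label{eq_val}
|\val(H)|\leq W(H)\int|\E[h_HK_t(F_H)]|\,\mathfrak m_N(\mathrm dt),\qquad
|\val_0(H)|\leq W(H)\,|\E[h_HK_0(F_H)]|.
\end{equation}
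Call $H$ \emph{stopped} if it has at least $\ell$ constraints but had fewer before its last step.

\begin{lemma}\label{Lemma_exp}
For all $j\geq0$ and $\ell\geq1$,
\[\E[h(\SIG)f^{=j}(\G^*)]=\sum_{H\text{ closed},\ |F_H|=j}\val_0(H),\qquad
\E[h(\SIG)(f-f^{\leq\ell-1})(\G^*)]=\sum_{H\text{ stopped}}\val(H).\]
\end{lemma}
\begin{proof}
If $H$ is not closed, then by \eqref{eq_cav} its value is the sum of the values of its one-step
extensions. If $H$ is closed, \eqref{eq_int} gives the same with the additional term $\val_0(H)$. For fixed
$n$ all sums converge absolutely. Hence $\E[h(\SIG)f(\G^*)]$ is the sum of $\val_0$ over closed histories
with fewer than $\ell$ constraints plus the sum of $\val$ over stopped histories.

Now start instead from the unit mass at $t_0\in(0,1]$, which expands $\E[h(\SIG)f(\G_{t_0})]$. The total
mass of $\omega_H$ is multiplied by $t_0^{|F_H|}$. So is $\val_0(H)$, and the stopped histories contribute
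$O(t_0^\ell)$ as $t_0\to0$. Compare coefficients with \eqref{eq_coeff}.
\end{proof}

\subsection{Counting histories}\label{Sec_count}
Assume $d<\dks$ and fix $\kappa$ with $d/\dks<\kappa<1$. Consider a history with $j\leq\ln^2n$ constraints,
$N$ interpolation steps and $c$ collisions. Put $w=R+kj$, so that $|V_H|\leq w$. Define its
\emph{branching number} as
\[b=\sum_{\text{cavity steps}}(\#\text{marked slots}-1)
+\sum_{\text{interpolation steps}}(\#\text{marked slots}-2).\]
All summands are non-negative. Without collisions, each marked slot opens a variable and each cavity step
closes its pivot. Compared with this count, a collision loses at most two open variables: the one it would
have opened, and its target.

A \emph{phase} is an interpolation step together with the cavity steps that directly follow it. It is
\emph{complete} if the history is closed at its end. Let $N'$ be the number of complete phases. Then
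$N'\geq N-1$, and $N'=N$ if $H$ is closed. Every complete phase contains a collision, so $y=c-N'\geq0$. Put
$x=1+N+b+y$. The number $o$ of open variables satisfies
\begin{equation}\label{eq_open}
b-2y\leq b+2N-2c\leq o\leq R+b+2N.
\end{equation}

Suppose that a complete phase contains exactly one collision. It cannot lie in the interpolation step,
because its target would not be open, and at least one variable would stay open for the rest of the phase.
So it lies in a cavity step that takes the number of open variables from at least two to zero. There must be
exactly two open variables before this step, and the target must be the one that is not the pivot. Such a
collision is \emph{forced}: its target is determined by the earlier steps. A complete phase with $c'\geq2$
collisions contributes $c'-1$ to $y$, and each collision outside the complete phases contributes one. Hence
\begin{equation}\label{eq_forced}
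\text{at most $2y$ collisions are not forced.}
\end{equation}

A step is \emph{linear} if it is a cavity step with a single marked slot, so that $r=1$, and without
collisions. The other steps contain at most $N+2b+c\leq2x$ constraints. The \emph{type} of $H$ records
\begin{itemize}
\item the kind and size of each step, which steps are linear, and whether $H$ is closed;
\item for each constraint $e$ of a non-linear step, its weight function, the slot of the pivot, the set
$M(e)$, and which slots are collisions.
\end{itemize}
The type determines $j,N,N',b,c,y$ and $x$. There are at most $C^{j+1}$ types with given $j$. By
\eqref{eq_binom} there are at most $(1+\varepsilon)^jC_\varepsilon^x$ types with given $j$ and $x$.

\begin{lemma}\label{Lemma_mass}
Summing over the histories of one type, we have
\[\sum_H\nu(F_H)\leq C^{j}\,n^{N-N'}(w^2/n)^y,\qquad
\sum_H\nu(F_H)\|h_H\|_2^2\leq\kappa^jC^x\,n^{N-N'}(w^2/n)^y.\]
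\end{lemma}
\begin{proof}
We sum over one step at a time, with bounds that are uniform in the earlier steps. A cavity step of size
$r$ with $c'$ collisions has at most $n^{r(k-1)-c'}$ choices of new variables, each of weight at most
$C^rn^{-r(k-1)}$. An interpolation step has an extra factor $n$. By \eqref{eq_forced} there are at most
$w^{2y}$ choices of targets altogether. As $n^{N-c}w^{2y}=n^{N-N'}(w^2/n)^y$, the first bound follows.

For the second bound let $Q=\sum_{m\geq0}(d/\kappa)^m\cM^m(I)$. The series converges by the choice of
$\kappa$. The matrix $Q$ is symmetric, and $Q\succeq I$ and $d\cM(Q)=\kappa(Q-I)\preceq\kappa Q$. It fixes
constants, because the operators $\Phi_{\psi,i,i'}$ annihilate them. For $g:\Omega^V\to\mathbb R$ put
$\|g\|_Q^2=\E[g\cdot Q^{\otimes V}g]\geq\|g\|_2^2$. Initially $\|h\|_Q\leq C$. A step of size $r$ acts on
$h_H$ by a linear operator that involves at most $kr$ coordinates and has entries bounded by $C^r$. So it
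increases $\|h_H\|_Q$ by a factor of at most $C^r$.

Now consider a linear step with pivot $u$ in slot $i$ and a new variable $v$ in the marked slot $i'$.
Since $h_H$ is centered at $u$, the subtracted term in the cavity step vanishes. Thus the step applies
$\Phi_{\psi,i,i'}$ to the coordinate $u$ and renames that coordinate $v$. In $\|h_H\|_Q^2$ this replaces the
factor $Q$ at $u$ by $\Phi_{\psi,i,i'}^\top Q\,\Phi_{\psi,i,i'}$. Sum with weights $\nu$ over $\psi,i,i'$ and
the at most $n^{k-1}$ choices of new variables. The result is at most $d\cM(Q)\preceq\kappa Q$. So each
linear step contributes a factor $\kappa$. There are at least $j-2x$ of them, and the other steps are
counted as before.
\end{proof}

We will combine this with \eqref{eq_Parseval}, which sums over unordered collections of constraints. So we
need to know that few histories produce the same collection.

\begin{lemma}\label{Lemma_CS}
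Let $\mathcal H$ be a set of histories with the same $j,N,N',b,y$. Let $B:\cE^j\to[0,\infty)$ be symmetric
with $\sum_F\nu(F)B(F)^2\leq j!$. Then
\[\sum_{H\in\mathcal H}W(H)\|h_H\|_2\,B(F_H)\leq
\kappa^{j/3}C^x\Bigl(\frac{n^{N-N'}(w^2/n)^y}{N!}\Bigr)^{1/2}.\]
\end{lemma}
\begin{proof}
We claim that for every $F\in\cE^j$,
\begin{equation}\label{eq_mult}
\sum_{\pi\in S_j}\ \sum_{H\in\mathcal H:\,F_H=F\circ\pi}\frac1{N!\prod_ir_i!}
\leq(1+\varepsilon)^jC_\varepsilon^x.
\end{equation}
Regard the entries of $F$ as distinct objects. Given $(\pi,H)$, call an entry \emph{plain} if it is
appended in a linear step, its marked variable lies in another entry, and its remaining non-pivot variables
do not. If an entry of a linear step is not plain, then its marked variable is open at the end, or one of its
new variables is the target of a collision. So at most $2x+o+c\leq5x+R$ entries are not plain. Record which
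entries these are, and for each of them the kind of its step, its pivot slot and $M(e)$. By
\eqref{eq_binom} there are at most $(1+\varepsilon)^jC_\varepsilon^x$ records.

Given the record, reconstruct $(\pi,H)$ step by step. There are $N!$ orders for the entries of the
interpolation steps. At a cavity step the earlier steps determine the pivot $u$. The step consists of the
unused non-plain entries that have $u$ in their pivot slot and the unused plain entries that contain $u$.
This is because plain entries have no collisions and $u$ is a pivot only once. The marks of the plain
entries can be read off from $F$. Only the $r!$ orders within the step remain to be chosen. So each record
contributes at most one to \eqref{eq_mult}, which proves the claim.

Since $\nu(F)B(F)^2$ is symmetric, \eqref{eq_mult} gives
$\sum_HW(H)B(F_H)^2\leq(1+\varepsilon)^jC_\varepsilon^x$. Lemma~\ref{Lemma_mass} and the count of types give
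\[\sum_HW(H)\|h_H\|_2^2\leq(1+\varepsilon)^j\kappa^jC_\varepsilon^x\,n^{N-N'}(w^2/n)^y/N!.\]
Choose $\varepsilon$ with $(1+\varepsilon)^2\kappa\leq\kappa^{2/3}$ and apply Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_low}]
By linearity, Lemma~\ref{Lemma_exp} holds for all bounded $f$, so we may assume $\E[f(\G)^2]=1$. By
\eqref{eq_Parseval} the function $B(F)=|\E[D_Ff(\G)]|$ is admissible in Lemma~\ref{Lemma_CS}. A closed
history has $N'=N$, and $b\leq2y$ by \eqref{eq_open}. So Lemmas~\ref{Lemma_exp} and~\ref{Lemma_CS} and
\eqref{eq_val} give
\[\bigl|\E[h(\SIG)f^{=j}(\G^*)]\bigr|\leq\kappa^{j/3}\sum_{N,y\geq0}(2y+1)
\frac{C^{1+N+3y}}{\sqrt{N!}}\Bigl(\frac w{\sqrt n}\Bigr)^y\leq C\kappa^{j/3}.\]
If $\alpha_0\neq0$, a collision must occur before the first phase, so $y\geq1$. Under {\bf PAIR}, $h_H\neq0$
requires $|M(e)|\geq3$ for all $e$, and therefore
\begin{equation}\label{eq_pair}
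b\geq j.
\end{equation}
Thus again $y\geq1$ if $j\geq1$. In both cases we gain a factor $w/\sqrt n$. Take $\kappa_0=\kappa^{1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm_main}}\label{Sec_main}
We will choose small constants $\gamma,\theta\in(0,1/2)$, then $\ell=\lceil C_1\ln n\rceil$ with $C_1$
large, and finally a large constant $y_0$. None of these depends on $f$, and the constants $C$ depend on none
of them. Put $D=\ell-1$.

For a root set $S$, let $f_S(G)$ be the expected output of $f$ on $\pi G$, where $\pi$ is a uniform
permutation of $V$ that fixes $S$ pointwise. Replacing $f$ by $f_S$ changes neither expectation in (ii).
Call $f$ \emph{flat} at $n$ if
\begin{equation}\label{eq_flat}
\bigl|\E[\chi_\alpha(\SIG)D_{F_H}f_S(\G_t)]\bigr|\leq\theta^\ell
\end{equation}
for all $S$ with $|S|\leq R$, all histories $H$ with root set $S$, $j\leq2\ell$ and $y\leq y_0$, all
$t\in[0,1]$, and all $\alpha$ supported on $V_H$ with $|\alpha|\geq\gamma\ell$. The theorem follows from the
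next two propositions.

\begin{proposition}\label{Prop_alg}
There are a polynomial-time algorithm $\mathcal A$ and $\eta,C'>0$ such that {\rm(i)} holds for each large
$n$ at which $f$ is not flat.
\end{proposition}
\begin{proof}
Let $S,H,t,\alpha$ violate \eqref{eq_flat}. The left side of \eqref{eq_flat} is unchanged if we rename the
non-root variables. Up to such a renaming, $H$ is specified by its type, the weight functions and slots used
in the linear steps, and the positions in the list of at most $2y_0$ targets. Together with $S$ and
$\alpha$ this makes $O(\log n)$ bits, which $\mathcal A$ guesses. It also picks $t$ uniformly. By
\eqref{eq_int}, the expectation in \eqref{eq_flat} has derivative at most $Cn4^\ell$ in absolute value. So
with probability $n^{-O(1)}$ the guesses are such that the left side is at least $\theta^\ell/2$. Assume
this from now on.

The algorithm turns $\G^*$ into $\G_t$ and fixes random coins for $f$. The support of $\alpha$ contains
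$s$ non-root variables, where $\gamma\ell/2\leq s\leq2k\ell$. Let $g_1,\ldots,g_s$ be the corresponding basis
functions, scaled to have sup norm one. Place the remaining non-root variables of $V_H$ at independent uniform
positions in $V$. For $v\in V^s$ let $F(v)$ be the copy of $F_H$ in which those $s$ variables are placed at
$v_1,\ldots,v_s$. Put $T(v)=2^{-j}D_{F(v)}f(\G_t)$ if all positions, including the roots, are distinct, and
$T(v)=0$ otherwise. One value of $T$ costs at most $4^\ell$ calls to $f$.

Let $\Delta\leq1$ be the left side of \eqref{eq_pin} for $\sigma=\SIG$. The law of $(\SIG,\G_t)$ is
invariant under permutations, and random positions are distinct w.h.p. Hence
$\E[\Delta]\geq(\theta/C)^\ell$. Since $s\geq\gamma\ell/2$, this is at least $2\vartheta^s$ for some constant
$\vartheta>0$. So \eqref{eq_pin} holds with probability at least $\vartheta^s$. By Lemma~\ref{Lemma_pin} we
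find, in polynomial time and with probability $n^{-O(1)}$, a function $z$ with
$|\sum_vz(v)g_i(\SIG(v))|\geq\vartheta^2n/16$ for some $i$.

Put each $v$ into a set $U$ independently with probability $(1+z(v))/2$. Recall that $g_i$ has mean zero.
By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n)}$, the classes of $\SIG$ have size
within $\vartheta^2n/(128q)$ of $n/q$ and $|\sum_{v\in U}g_i(\SIG(v))|\geq\vartheta^2n/100$. Then
$\bias(U)\geq\vartheta^2/(100q)$, and Fact~\ref{Fact_bias} completes the proof.
\end{proof}

\begin{proposition}\label{Prop_flat}
For suitable $\gamma,\theta,C_1,y_0$, statement {\rm(ii)} holds for each large $n$ at which $f$ is flat.
\end{proposition}

From now on $K_t$ is formed from $f_S$. One obstacle remains. In the expansion, the spins on $F_H$ are
independent. But \eqref{eq_Parseval} controls $K_t(F,\sigma)^2$ only with the weight
$\psi_{t,F}(\sigma)=\prod_{e\in F}(1-t+t\psi_e(\sigma))$. Namely,
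\begin{equation}\label{eq_B}
B_t(F)=\E[\psi_{t,F}K_t(F)^2]^{1/2}\qquad\text{satisfies}\qquad\sum_{F\in\cE^j}\nu(F)B_t(F)^2\leq j!.
\end{equation}
Removing the weight crudely costs a constant factor per constraint, and we would fall short of $\dks$.
Flatness lets us remove it at an arbitrarily small exponential cost.

\begin{lemma}\label{Lemma_compare}
Assume {\bf SOFT} and that $f$ is flat. Let $s=\lceil\gamma\ell\rceil$ and
$\Gamma=\sum_{i\leq s}\binom{R+2k\ell}iq^i$. If $H$ has $j\leq2\ell$ and $y\leq y_0$, then for all $t$,
\[|\E[h_HK_t(F_H)]|\leq\|h_H\|_2\bigl(\Gamma^{3/2}C^{s+x}B_t(F_H)+(C\theta)^\ell\bigr).\]
\end{lemma}
\begin{proof}
Write $F=F_H$, and let $\bar K$ be the conditional expectation of $K_t(F,\SIG)$ given the spins in $V_H$. It
suffices to bound $\|\bar K\|_\infty$ by the expression in parentheses. Let $\tilde K$ be the part of the
expansion of $\bar K$ in the $\chi_\alpha$ with $|\alpha|<s$. By flatness,
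$\zeta:=\|\bar K-\tilde K\|_\infty\leq(C\theta)^\ell$.

For $\tau,\tau'\in\Omega^{V_H}$ let $\tau^J$ agree with $\tau'$ on $J$ and with $\tau$ elsewhere. Mixed
differences of $\tilde K$ in more than $s$ coordinates vanish. So M\"obius inversion gives
\[\tilde K(\tau')=\sum_{I\subset V_H,\,|I|\leq s}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\tilde K(\tau^J).\]
This sum has at most $\Gamma$ terms. Write $\tau''\sim\tau$ if the two differ in at most $s$ coordinates.
Then for every $\tau$,
\begin{equation}\label{eq_ball}
\bigl(\|\bar K\|_\infty-2\Gamma\zeta\bigr)_+^2\leq\Gamma^2\sum_{\tau''\sim\tau}\bar K(\tau'')^2.
\end{equation}

A variable lies only in the constraint that introduces it, in the constraints of the step where it is the
pivot, and in those where it is a target. Since $\sum_i(r_i-1)\leq b$, any $s$ variables meet at most
$2s+b+c$ constraints. So by {\bf SOFT}, $\psi_{t,F}(\tau)\leq C^{s+x}\psi_{t,F}(\tau'')$ whenever
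$\tau''\sim\tau$. Furthermore, $\E[\psi_{t,F}]\geq C^{-c}$. To see this, bound the factors of the
constraints with collisions from below. Then integrate out the other factors in reverse order over their new
variables. By {\bf UNI} each of them gives one.

Now multiply \eqref{eq_ball} by $\psi_{t,F}(\tau)$ and average over $\tau$. Each $\tau''$ is counted at most
$\Gamma$ times. With Jensen's inequality we get
\[\bigl(\|\bar K\|_\infty-2\Gamma\zeta\bigr)_+^2\leq\Gamma^3C^{s+x}\,\E[\psi_{t,F}\bar K^2]
\leq\Gamma^3C^{s+x}B_t(F)^2.\]
Finally, $\Gamma\leq C^\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_flat}]
By Lemma~\ref{Lemma_exp} it suffices to show that the sum of $|\val(H)|$ over the stopped histories is
$o(n^{-R})$. We use \eqref{eq_val} throughout. Lemma~\ref{Lemma_mass} shows that for every $y_1\geq0$,
\begin{equation}\label{eq_crude}
\sum_{H:\,j\leq2\ell,\ y\geq y_1}W(H)\|h_H\|_\infty2^j\leq nC^\ell(C\ell^2/n)^{y_1}.
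\end{equation}
We divide the stopped histories into four classes.
\begin{description}
\item[Case 1: $j>2\ell$] The last step is a cavity step of size $r>\ell$. Since
$\sum_{e\ni u}\nu(e)\leq d$, summing over this step gives a factor of at most $\sum_{r>\ell}C^r/r!$. By
\eqref{eq_crude}, applied to the earlier steps, the total is at most $nC^\ell/\ell!=n^{-\omega(1)}$.
\item[Case 2: $j\leq2\ell$ and $y>y_0$] By \eqref{eq_crude} the total is at most
$nC^\ell(C\ell^2/n)^{y_0}$.
\item[Case 3: $j\leq2\ell$, $y\leq y_0$ and $b\geq2\gamma\ell$] By \eqref{eq_open} at least $\gamma\ell$
variables are open. So $h_H$ is a combination of at most $q^w$ functions $\chi_\alpha$, all with
$|\alpha|\geq\gamma\ell$. By flatness and \eqref{eq_crude} the total is at most $n(C\theta)^\ell$.
\item[Case 4: $j\leq2\ell$, $y\leq y_0$ and $b<2\gamma\ell$] Under {\bf PAIR} all these terms vanish by
\eqref{eq_pair}. Under {\bf SOFT} we apply Lemma~\ref{Lemma_compare}. By \eqref{eq_crude} its second term
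contributes at most $n(C\theta)^\ell$. For the first term, fix $j,N,N',b,y$ and $t$, and use
Lemma~\ref{Lemma_CS} with \eqref{eq_B}. Then integrate against $\mathfrak m_N$ and sum over the parameters.
As $j\geq\ell$ and $\sum_NC^N/\sqrt{N!}<\infty$, the result is
\[O\bigl(\ell^2\sqrt n\,\kappa^{\ell/3}\,\Gamma^{3/2}C^{\gamma\ell}\bigr),\]
where the implied constant may depend on $y_0$.
\end{description}
By \eqref{eq_binom}, $\Gamma\leq(1+\varepsilon)^{R+2k\ell}(q/\varepsilon)^s$. Choose $\varepsilon$ and then
$\gamma$ so small that $\Gamma^{3/2}C^{\gamma\ell}=O(\kappa^{-\ell/12})$. Choose $\theta$ with
$C\theta\leq\kappa$. Cases 3 and 4 then contribute $O(n\kappa^{\ell/4})$, which is $o(n^{-R})$ once $C_1$ is
large. Finally, choose $y_0$ so large that Case 2 contributes $o(n^{-R})$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm_threshold}}\label{Sec_thr}
For part (1) we apply Theorem~\ref{Thm_main} to the weight functions $1-t+t\psi$. Clearly {\bf REC1}
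implies {\bf REC2}. A test for {\bf DET1} or {\bf DET2} violates \eqref{eq_a} for all large $n$ if $R$ is
large, so (i) holds. Now let $\tau$ be the output of an algorithm for {\bf REC3}. By renaming the variables
at random, we may assume that the law of $(\SIG,\tau)$ is invariant under permutations. With $U$ ranging
over the classes of $\tau$, Fact~\ref{Fact_bias} gives
\[\frac1{n^2}\sum_{u,v}\Bigl(\one\{\SIG(u)=\SIG(v)\}-\frac1q\Bigr)\one\{\tau(u)=\tau(v)\}
=\sum_{U,\omega}\Bigl(\frac{|U\cap(\SIG)^{-1}(\omega)|}n-\frac{|U|}{qn}\Bigr)^2
\geq\frac{A(\SIG,\tau)^2}{4q^2}.\]
So $f=\one\{\tau(1)=\tau(2)\}$ and $h(\sigma)=\one\{\sigma(1)=\sigma(2)\}-1/q$ violate \eqref{eq_b} for
all large $n$. Again (i) holds.

For part (2) we use reverse hypercontractivity, in the form due to Mossel, Oleszkiewicz and
Sen~\cite{MOS}. On a finite product probability space, let $\mathcal T$ be the operator that resamples each
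coordinate independently with probability $a$. If $p_2<p_1<1$ and $(1-a)(1-p_2)\leq1-p_1$, then
$\|\mathcal T\varphi\|_{p_2}\geq\|\varphi\|_{p_1}$ for all $\varphi\geq0$. With $p_1=-p_2=a/2$ and
$0\leq\varphi\leq1$ this gives
\begin{equation}\label{eq_MOS}
\E[(\mathcal T\varphi)^{-a/2}]\leq1/\E[\varphi].
\end{equation}

\begin{lemma}\label{Lemma_rev}
Let $\rho=t/t'<1$ and condition on $\SIG=\sigma$. Obtain $Y\sim\G_t$ from $X\sim\G_{t'}$ by keeping each
constraint with probability $\rho$ and adding a null graph of intensity $(1-\rho)\nu$. There is $a>0$,
independent of $n$ and $\sigma$, such that every $\varphi$ with values in $[0,1]$ satisfies
$\E\bigl[\E[\varphi(Y)\mid X]^{-a/2}\bigr]\leq1/\E[\varphi(Y)]$.
\end{lemma}
\begin{proof}
Let $\mu'$ be the intensity of $X$. Approximate $X$ by $m$ independent cells, each of which holds $e$ with
probability $\mu'(e)/m$ and is otherwise empty. To get $Y$, keep each cell with probability $\rho$ and
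otherwise refill it according to $\nu/m$. Let $a=(1-\rho)/(2\max_\psi\|\psi\|_\infty)$. For large $m$, the
conditional law of a cell of $Y$ is at least $a$ times its unconditional law. So the transition from $X$ to
$Y$ is a Markov kernel whose output has the law of $Y$, followed by $\mathcal T$. The claim for the cell model
follows from \eqref{eq_MOS} and Jensen's inequality. Let $m\to\infty$ and apply Fatou's lemma.
\end{proof}

Part (2) of the theorem is immediate from the following proposition.

\begin{proposition}\label{Prop_amp}
Assume {\bf NDG}, $d<d'$ and $0<t<t'\leq1$. There is $\delta>0$ with the following property. Suppose that
a polynomial-time algorithm achieves agreement $\eta>0$ with probability at least $n^{-C'}$ at $(d,t)$ for
all $n$ in an infinite set $\mathcal N$. Then there are a polynomial-time algorithm and a polynomial-time
test for $(d',t')$ such that, along the sizes $n'$ with $\lfloor(1-\delta)n'\rfloor\in\mathcal N$, w.h.p.\
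the algorithm achieves agreement $\Omega(1)$ and the test accepts. The test accepts the null model with
probability $e^{-\Omega(n')}$ for all sizes $n'$.
\end{proposition}
\begin{proof}
Split the constraints at random into two graphs $G^1,G^2$ with degrees $d_1\in(d,d')$ and $d_2=d'-d_1$.
They are independent given $\SIG$. Choose $\delta$ with $d_1(1-\delta)^{k-1}>d$, and let
$n=\lfloor(1-\delta)n'\rfloor$. A \emph{trial} picks a uniform injection $[n]\to[n']$ and thins the induced
subgraph of $G^1$ to a sample $X$ of the model $(d,t')$. It then forms $Y$ as in Lemma~\ref{Lemma_rev} and
runs the given algorithm on $Y$. We claim that w.h.p.\ $(\SIG,G^1)$ is such that a trial achieves agreement
$\eta$ with probability $n^{-O(1)}$.

After a random renaming of the variables, the success probability of the given algorithm depends on the
ground truth only through its vector of class sizes. Let $P_n$ be the law of this vector. There is a vector
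$m$ such that both $P_n(m)$ and the success probability given $m$ are at least $n^{-C'}(n+1)^{-q}$. By
Hoeffding's inequality, $m$ is within $O(\sqrt{n\ln n})$ of being balanced. W.h.p.\ the same holds for the
class sizes $m'$ of $\SIG$. In that case the injection induces the sizes $m$ with probability
\[P_n(m)P_{n'-n}(m'-m)/P_{n'}(m')\geq n^{-O(1)},\]
by Stirling's formula. Fix $\SIG$ and such an injection. By Lemma~\ref{Lemma_rev} and Markov's inequality,
the success probability given $X$ is at least $n^{-O(1)}$, except for a set of $X$ of probability at most
$1/n$. By Markov's inequality again, with probability $1-2/n$ the graph $G^1$ is such that a random
injection inducing $m$ and a random thinning avoid this set with probability at least $1/2$. This proves the
claim.

Run polynomially many trials and list the color classes of all outputs. By Fact~\ref{Fact_bias}, w.h.p.\
the list contains a set with bias $\Omega(1)$. We find one using $G^2$. Let $N_{\psi,M}(U)$ be the number of
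constraints of $G^2$ with weight function $\psi$ whose variables in the slots $M$ all lie in $U$. Put
\[Z(U)=\max_{\psi,M}\Bigl|\frac{N_{\psi,M}(U)}{n'}
-\frac{d_2p(\psi)}k\Bigl(\frac{|U|}{n'}\Bigr)^{|M|}\Bigr|.\]
Given $\SIG$ and the list, each $N_{\psi,M}(U)$ is Poisson with mean $O(n')$. So for fixed $\varepsilon>0$
all of them are within $\varepsilon n'$ of their means, except with probability $e^{-\Omega(n')}$. Under the
null model we then have $Z(U)\leq\varepsilon+o(1)$. Under the planted model, let $g_U(\omega)$ be the
fraction of the variables with spin $\omega$ that lie in $U$. W.h.p.\ each $Z(U)$ is within
$\varepsilon+o(1)$ of
\[\max_{\psi,M}\frac{d_2t'p(\psi)}k\Bigl|\E\Bigl[(\psi(\tau)-1)\prod_{i\in M}g_U(\tau_i)\Bigr]\Bigr|.\]
This is a continuous function of $g_U\in[0,1]^\Omega$. By {\bf NDG} it vanishes exactly on the constant
functions. By compactness, $\max_UZ(U)$ exceeds a positive constant w.h.p., and the maximizer has bias
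$\Omega(1)$. The test compares the maximum with that constant. The algorithm outputs the maximizer, as in
Fact~\ref{Fact_bias}.
\end{proof}

\subsection{Proof of Lemma~\ref{Lemma_pin}}\label{Sec_pin}
Let $L=\lceil4/\vartheta^2\rceil$. Let $u_{m,a}$ and $v_m$, for $m\in[s]$ and $a\in[L]$, be independent
uniform elements of $V$. Inner products and norms of functions on $V$ refer to the uniform distribution. For
$i\in[s]$ define $z_i:V\to[-1,1]$ and $Y_i$ by
\begin{align*}
z_i(v)&=L^{1-i}\sum_{a_1,\ldots,a_{i-1}\in[L]}
T(u_{1,a_1},\ldots,u_{i-1,a_{i-1}},v,v_{i+1},\ldots,v_s)\prod_{m<i}g_m(\sigma(u_{m,a_m})),\\
Y_i&=\frac1L\sum_{a\in[L]}z_i(u_{i,a})\,g_i(\sigma(u_{i,a})),
\end{align*}
and let $Y_0=T(v_1,\ldots,v_s)$. Then $Y_{i-1}=z_i(v_i)$, so $\E[Y_{i-1}^2]=\E\|z_i\|_2^2$. Given $z_i$, the
variable $Y_i$ is an average of $L$ independent terms. Hence
\[\E[Y_i^2]\leq\E\bigl[\langle z_i,g_i\circ\sigma\rangle^2\bigr]+\frac{\vartheta^2}4\,\E[Y_{i-1}^2].\]
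By \eqref{eq_pin}, $\E[Y_s^2]\geq\E[Y_s]^2\geq\vartheta^{2s}$. Let $i\geq1$ be minimal with
$\E[Y_i^2]\geq\vartheta^{2i}$. As $|Y_0|\leq1$, we have $\E[Y_{i-1}^2]\leq\vartheta^{2i-2}$. Therefore
\[\E\Bigl[\langle z_i,g_i\circ\sigma\rangle^2-\frac{\vartheta^2}4\|z_i\|_2^2\Bigr]
\geq\E[Y_i^2]-\frac{\vartheta^2}2\,\E[Y_{i-1}^2]\geq\frac{\vartheta^{2s}}2.\]
The variable on the left is at most one. So with probability at least $\vartheta^{2s}/2$ we have
$|\langle z_i,g_i\circ\sigma\rangle|>\vartheta\|z_i\|_2/2$.

The algorithm guesses $i$, samples the variables, and guesses the at most $Ls$ spins $\sigma(u_{m,a})$. It
computes $z_i$ with at most $nL^s$ queries. With probability at least $\vartheta^{2s}q^{-Ls}/(2s)$ all
guesses are right and the last inequality holds. Then $z'=\vartheta z_i/(4\|z_i\|_2)$ satisfies
$|\langle z',g_i\circ\sigma\rangle|\geq\vartheta^2/8$. The output $z$ is $z'$ truncated to $[-1,1]$.
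Truncation changes the inner product by at most $\|z'\|_2^2=\vartheta^2/16$. \qed

\section{Applications}

\subsection{Proof of Theorem~\ref{Thm_SBM} and Corollary~\ref{Cor_col}}\label{Sec_SBM}
Take $k=2$, $\Omega=[q]$ and the single weight function $\psi(\omega,\omega')=1+\lambda(q\one\{\omega=\omega'\}-1)$. Then
{\bf UNI} holds. The operators $\Phi$ are $\lambda$ times the projection onto the centered functions, so
$\dks=\lambda^{-2}$. Condition {\bf NDG} holds because
$\E[(\psi(\tau)-1)g(\tau_1)g(\tau_2)]=\lambda\operatorname{Var}(g)$. Replacing $\psi$ by $1-t+t\psi$ replaces
$\lambda$ by $t\lambda$.

The factor graph is a randomly oriented multigraph in which a pair has a Poisson number of edges with mean
$d\psi/n$. Given $\SIG$, it is simple with probability $\Omega(1)$. Given also that it is simple, its edges
are independent with probabilities $d\psi/n+O(n^{-2})$. On simple graphs with $O(n)$ edges, the joint laws of
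ground truth and graph in the two models therefore agree up to constant factors. Graphs with more edges have
probability $e^{-\Omega(n)}$. The same applies to the null models.

Consequently, statements that hold w.h.p., or with exponentially small error probability, pass from the
multigraph to the simple graph. In the other direction, extend a test by rejecting all non-simple graphs,
and extend an estimator arbitrarily. Then {\bf REC2} and {\bf REC3} are preserved, and a test for
{\bf DET1} or {\bf DET2} still violates \eqref{eq_a}.

If $d\lambda^2<1$, Theorem~\ref{Thm_SBM} now follows from Theorem~\ref{Thm_threshold}, applied to the weight
function for $\lambda'$ with $t=\lambda/\lambda'$ and $t'=1$. If $d\lambda^2\geq1$, choose parameters
strictly between $(d,\lambda)$ and $(d',\lambda')$. They lie above the Kesten--Stigum curve, where the
algorithm of Abbe and Sandon~\cite{AbbeSandon} performs {\bf REC1} in polynomial time. Then apply part (2)
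of Theorem~\ref{Thm_threshold}.

For Corollary~\ref{Cor_col}, take $\lambda>-1/(q-1)$ so close to $-1/(q-1)$ that w.h.p.\ $\SIG$ leaves at
most $\varepsilon n$ edges of $\G^*$ monochromatic. The negation of the given algorithm performs {\bf DET1} at
$(d,\lambda)$. Apply Theorem~\ref{Thm_SBM} with $\lambda'=-1/(q-1)$. \qed

\subsection{Proof of Theorem~\ref{Thm_cycles}}
Suppose that the cavity conjecture fails. By Proposition~\ref{Prop_amp}, at slightly larger subcritical
parameters there is an efficient test whose level tends to zero and whose power tends to one along a
subsequence. But $\beta(a)\leq(a\,\E[\Lambda^2])^{1/2}<1$ for small $a$.

Now assume the conjecture, and fix subcritical parameters. We work with the multigraph. By
Proposition~\ref{Prop_amp}, alternative (i) of Theorem~\ref{Thm_main} holds for only finitely many $n$. So
(ii), with $R=1$, holds for every efficient $f$ and all large $n$. Let $\cL$ be the likelihood ratio of $\G^*$
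with respect to $\G$. Since the projection is self-adjoint,
\begin{equation}\label{eq_L}
\E[f(\G^*)]=\E[\cL^{\leq D}(\G)f(\G)]+o(1).
\end{equation}

The numbers of cycles of lengths $j\geq2$ converge jointly to independent Poisson variables. The means are
$m_j$ under $\G$ and $m_j(1+\delta_j)$ under $\G^*$, by the usual computation of factorial moments
(see~\cite{Charting,MSS}). The likelihood ratio of the two limits is
$\Lambda_2=(1+\delta_2)^{X_2}e^{-m_2\delta_2}\Lambda$.

Let $\sigma,\sigma'$ be independent uniform assignments. As
$\E[D_F\cL(\G)]=\E\prod_{e\in F}(\psi_e(\sigma)-1)$, formula \eqref{eq_Parseval} gives
$\|\cL^{=j}\|_2^2=\E[\Xi^j]/j!$, where
\[\Xi=\sum_e\nu(e)(\psi_e(\sigma)-1)(\psi_e(\sigma')-1)
=\frac{d\lambda^2}2\Bigl(\sum_{i,i'=1}^{q-1}\Bigl(\frac1{\sqrt n}\sum_v
\chi_i(\sigma(v))\chi_{i'}(\sigma'(v))\Bigr)^2-(q-1)^2\Bigr).\]
The inner sums converge, with all moments, to independent standard Gaussians. By
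Proposition~\ref{Prop_low}, $\|\cL^{=j}\|_2\leq C\kappa_0^j$ for $j\leq D$. So dominated convergence gives
\[\lim_{n\to\infty}\|\cL^{\leq D}\|_2^2=\Bigl(\frac{e^{-d\lambda^2}}{1-d\lambda^2}\Bigr)^{(q-1)^2/2}
=\exp\sum_{j\geq2}m_j\delta_j^2=\E[\Lambda_2^2].\]

Given $\varepsilon>0$, choose a finitely supported rational-valued function $\varphi$ of finitely many cycle
counts with $\|\Lambda_2-\varphi(X)\|_2\leq\varepsilon$. It is bounded and efficiently computable. So
\eqref{eq_L} gives $\E[\cL^{\leq D}(\G)\varphi(\G)]\to\E[\Lambda_2\varphi(X)]$. Expanding the square, we get
$\lim\|\cL^{\leq D}-\varphi\|_2\leq\varepsilon$.

Let $f$ be an efficient test on simple graphs, extended by zero. Along a subsequence of any given
subsequence, the cycle counts of $\G$ and the output $f(\G)$ converge jointly in law to some $(X,f_\infty)$.
Here $f_\infty=0$ unless $X_2=0$. By \eqref{eq_L}, and since $\varepsilon$ was arbitrary,
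$\E[f(\G^*)]\to\E[\Lambda_2f_\infty]$.

It remains to condition on simplicity. This event has limiting probability $e^{-m_2}$ under $\G$. Under
$\G^*$ its conditional probability given $\SIG$ converges in probability to $e^{-m_2(1+\delta_2)}$. Changing
edge probabilities of order $1/n$ by $O(n^{-2})$ costs $O(1/n)$ in squared Hellinger distance. So the
conditioned models are at total variation distance $o(1)$ from the simple ones. In the simple model the level
of $f$ therefore tends to $\E[f_\infty\mid X_2=0]\leq a$, and its power tends to
$\E[\Lambda f_\infty\mid X_2=0]\leq\beta(a)$. \qed

\subsection{Proof of Theorem~\ref{Thm_LDGM}}
Take $\Omega=\{\pm1\}$ and the weight functions $\psi_J=1+(1-2\xi)JP$ for $J=\pm1$, with the uniform prior.
The label $J$ of a constraint is the observed value. Conditions {\bf UNI} and {\bf PAIR} hold, so
$\dks=\infty$. Part (1) follows from Theorem~\ref{Thm_main} and \eqref{eq_c}.

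Let $M\subset[k]$ be minimal such that the Fourier coefficient $\hat P(M)$ is non-zero. For
$g(\omega)=g_0+g_1\omega$ we have
\[\E\Bigl[(\psi_J(\tau)-1)\prod_{i\in M}g(\tau_i)\Bigr]=(1-2\xi)J\hat P(M)\,g_1^{|M|}.\]
So {\bf NDG} holds. Part (3) follows from Proposition~\ref{Prop_amp}, applied to the weight functions $1+JP$
with $t=1-2\xi$ and $t'=1-2\xi'$.

Part (2) is a majority vote, as in Bogdanov and Qiao~\cite{BQ}. By part (1), with probability $n^{-O(1)}$ we
know a set $U$ such that $z=\one_U-|U|/n$ has correlation $\zeta=n^{-1}\sum_vz(v)\SIG(v)$ with
$|\zeta|=\Omega(1)$. We may also assume that $|\sum_v\SIG(v)|\leq n^{2/3}$, as this fails with probability
$n^{-\omega(1)}$. Take fresh equations with parameter $d_2$, and fix $i\in M$. For each variable $u$, add up
$J\prod_{i'\in M\setminus\{i\}}z(v_{i'})$ over the fresh equations $(J,v_1,\ldots,v_k)$ with $v_i=u$.
Because $z$ has mean zero and $M$ is minimal, this sum has mean
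\[\frac{d_2}k(1-2\xi)\bigl(\hat P(M)\,\zeta^{|M|-1}\SIG(u)+o(1)\bigr).\]
It is a Poisson sum of bounded terms, so its sign differs from that of its mean with probability
$e^{-\Omega(d_2)}$. If $d_2$ is a large multiple of $\ln n$, then w.h.p.\ the signs give $\SIG$ or $-\SIG$.
Output one of the two at random. \qed

\end{document}
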